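# On a Global Optimality Test of Logarithmic Average Length for Quasiconvex Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Enkhbat and Ibaraki characterized the global maximizers of a differentiable quasiconvex function by infinitely many linear problems, one for each point of a regular level surface. We show that, on average over translations of the feasible set, logarithmically many linear problems certify optimality to within a distance $\varepsilon\le1$. Let the objective be any quasiconvex function on $R^n$, $n\ge2$, and let the feasible set be any compact set of diameter at most 1, translated by a uniformly random vector from a ball of radius $\sigma\le1$. Then a simple cutting algorithm solves at most $C^n\sigma^{-(n-1)/2}\ln(2/\varepsilon)$ linear problems in expectation, where $C$ is an absolute constant. The worst case has order $\varepsilon^{-(n-1)/2}$. No smoothness, curvature or nondegeneracy is assumed. For small $\sigma$ and $\varepsilon\le\sigma^2$, the bound is optimal up to the value of $C$.

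## 1 Introduction

The subject of this paper is the problem

$$f(x)\longrightarrow\max,\quad x\in D, \tag{1.1}$$

where $f:R^n\to R$ is quasiconvex and $D$ is a compact, possibly nonconvex, set over which linear functions can be maximized. Concave minimization and many multiplicative and fractional programs have this form [13].

Strekalovsky [20] showed that global optimality in the convex case can be tested by linearizing $f$ at all points of a level surface. For convex $D$, Hiriart-Urruty and Ledyaev [12] restricted the test to the feasible points of the surface, and Hassouni and Jaddar [11] treated nonsmooth pseudoconvex functions. Enkhbat and Ibaraki [8] established the test for differentiable quasiconvex $f$ and arbitrary $D$. For strongly convex $f$ they also derived an algorithm and proved its convergence, without a rate.

These conditions involve a continuum of linear problems, while a computation can solve only finitely many (see, for example, [7]). It is therefore important to know how many are needed for accuracy $\varepsilon$. Polyhedral approximation [4, 6, 15] leads to the order $\varepsilon^{-(n-1)/2}$, and the approximation scheme of [9] is also polynomial in $1/\varepsilon$. Better bounds are known under additional structure, such as a polyhedral or comonotone feasible set [10, 14], or smooth data with a nondegenerate optimum [5].

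We prove that no such structure is needed once the feasible set is slightly translated. For every quasiconvex $f$ and every compact $D$, the mean number of linear problems over the translates $D+t$, with $t$ in a ball, is $O(\ln(1/\varepsilon))$. The constant depends only on $n$ and on the ratio of the diameter of $D$ to the radius of the ball. To our knowledge, this is the first bound for the whole class (1.1) that is better than a power of $1/\varepsilon$. Some averaging is necessary, because exceptional translates do require such a power.

Section 2 contains the finite optimality condition, the algorithm and its analysis. Section 3 gives matching lower bounds.

## 2 QUASICONVEX MAXIMIZATION PROBLEM

### 2.1 Definitions and Properties of Convex Bodies

Throughout, $n\ge2$, $B$ is the closed Euclidean unit ball of $R^n$, and $\omega=\operatorname{vol}B$. The letters $C,c$ denote positive absolute constants, which may change from line to line. A function is quasiconvex if its sublevel sets are convex. We put

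$$L(z)=\operatorname{cl}\{x\mid f(x)\le f(z)\},\qquad E(z)=\{y\mid f(y)=f(z)\}.$$

**Definition 2.1** A point $z\in D$ is an *$\varepsilon$-solution* of (1.1) if $D\subset L(z)+\varepsilon B$.

If $f$ has Lipschitz constant $\Lambda$, an $\varepsilon$-solution satisfies $f(z)\ge\max_Df-\Lambda\varepsilon$.

**Definition 2.2** Solving a *linear problem* means finding a maximizer of $\langle u,x\rangle$ over the feasible set, for a given $u\ne0$.

A convex body is a compact convex set with interior points. We write $h_A(w)=\max_{x\in A}\langle w,x\rangle$ and $A^\circ=\{w\mid h_A(w)\le1\}$. The Bourgain–Milman inequality [3] and the Blaschke–Santaló inequality [18] state that every convex body $\Sigma=-\Sigma$ satisfies

$$c^n\omega^2\le\operatorname{vol}\Sigma\cdot\operatorname{vol}\Sigma^\circ\le\omega^2. \tag{2.1}$$

The Rogers–Shephard inequality [18] gives, for every convex body $A$,

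$$\operatorname{vol}(A-A)\le4^n\operatorname{vol}A. \tag{2.2}$$

Surface area is monotone on convex bodies. Hence, if a convex body $W$ lies in a ball of radius $R$, integration over its inner parallel bodies yields

$$\operatorname{vol}\{y\in W\mid\operatorname{dist}(y,\partial W)\le\rho\}\le n\omega\rho R^{n-1}. \tag{2.3}$$

A *chain* is a family of sets totally ordered by inclusion. The closure, in the Hausdorff metric, of a chain of nonempty compact convex sets is again such a chain.

### 2.2 Problem Statement and Finite Maximality Condition

For differentiable $f$, let $\pi(y)=\sup_{x\in D}\langle f'(y),x-y\rangle$. The result to be improved is the following.

**Theorem 2.1** ([8, Theorem 2.1]). Let $f$ be quasiconvex and differentiable, and let $z\in D$. If $z$ solves (1.1), then

$$\pi(y)\le0\quad\text{for all }y\in E(z). \tag{2.4}$$

The converse holds if $f'$ does not vanish on $E(z)$.

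We embed (1.1) in the family of problems

$$f(x)\longrightarrow\max,\quad x\in D+t,\qquad t\in R^n, \tag{2.5}$$

and choose the unit of length so that $\operatorname{diam}D\le1$. Algorithm CUT of Section 2.4 receives $f$, $\varepsilon$ and one feasible point. It reaches the feasible set only through linear problems, and it is not told $t$.

Let $Q(t,\varepsilon)$ be the largest number of linear problems that it can solve on (2.5), over all starting points and all ways of resolving ties. An upper bound on an integral of $Q$ means that $Q$ has a Borel majorant satisfying that bound.

**Theorem 2.2** Let $f:R^n\to R$ be quasiconvex, let $D$ be nonempty and compact with $\operatorname{diam}D\le1$, and let $0<\varepsilon\le1$. Then Algorithm CUT terminates with an $\varepsilon$-solution of (2.5), and the following hold.

a) For every $t$, we have $Q(t,\varepsilon)\le C^n\varepsilon^{-(n-1)/2}$.

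b) For every ball $\Omega$ of radius $\sigma\in(0,1]$,

$$\frac1{\operatorname{vol}\Omega}\int_\Omega Q(t,\varepsilon)\,dt\le C^n\sigma^{-(n-1)/2}\ln\frac2\varepsilon. \tag{2.6}$$

c) For almost every $t\in R^n$, we have $Q(t,\varepsilon)=o\big(\ln\frac1\varepsilon\,(\ln\ln\frac1\varepsilon)^2\big)$ as $\varepsilon\to0$.

Part b) is the main result. The proof is given in Sections 2.3 and 2.4. We first deduce the finite form of Theorem 2.1, where $\pi$ now refers to $D+t$.

**Theorem 2.3** In addition to the assumptions of Theorem 2.2, let $f$ be differentiable, and let $z\in D+t$ be such that $L(z)$ is bounded and $f'\ne0$ on $E(z)$. Then there is a list $Y\subset E(z)$ of at most $Q(t,\varepsilon)+1$ points for which the condition

$$\pi(y)\le0\quad\text{for all }y\in Y \tag{2.7}$$

is necessary for $z$ to be a solution of (2.5) and sufficient for $z$ to be an $\varepsilon$-solution. Each point of $Y$ is chosen using only $f$, $z$, $\varepsilon$ and the maximizers found in evaluating $\pi$ at the preceding points.

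**Proof.** Let $u\neq0$, and let $y$ maximize $\langle u,\cdot\rangle$ over $L(z)$. Then $y\in E(z)$ by continuity. Every $h$ with $\langle f'(y),h\rangle<0$ is a descent direction at $y$, so $\langle u,h\rangle\le0$. Hence $u$ is a positive multiple of $f'(y)$. Thus every linear problem is an evaluation of $\pi$ at a point of $E(z)$.

Run Algorithm CUT from $z$ and put these points in $Y$. If a feasible $x$ with $f(x)>f(z)$ appears, interrupt the run and append to $Y$ the projection $y$ of $x$ on $L(z)$. In this case $x-y$ is a positive multiple of $f'(y)$, so $\pi(y)>0$.

*Necessity.* This follows from Theorem 2.1.

*Sufficiency.* If (2.7) holds, the run was not interrupted. Its output is therefore $z$, which is an $\varepsilon$-solution by Theorem 2.2. ■

REMARK **1**. Letting $\varepsilon\to0$ recovers the sufficiency part of Theorem 2.1 for compact $D$ and bounded $L(z)$. Differentiability, the condition $f'\ne0$ and the boundedness of $L(z)$ serve only to write the linear problems in terms of gradients. Theorem 2.2 needs none of them.

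REMARK **2**. The convergence theorems [8, Theorems 2.8 and 2.12] assume strong convexity, and each iteration requires an exact or approximate global maximizer of $\pi$ on a level surface. An iteration of Algorithm CUT requires one linear problem and the projections of the vertices of an explicit polytope on convex sets. For fixed $n$, the total number of projections is polynomial in $Q(t,\varepsilon)$.

REMARK **3**. The order in part a) is known from polyhedral approximation [4, 6, 15], and we claim no novelty for it. Part b) is a smoothed bound in the sense of Spielman and Teng [19]. The closest earlier result known to us is due to Kelner and Nikolova [14], who treat quasiconcave functions of low rank over polytopes. They count the vertices of a randomly perturbed projection of the polytope, and this number is infinite for curved sets. Instance-dependent counts for certified Lipschitz optimization, based on function values, are given in [2, 21].

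REMARK **4**. The algorithm combines outer approximation [13] with the sandwich step of polyhedral approximation [15, 17]. The symmetric bodies in Lemma 2.2 are Macbeath regions [16]. The idea of counting caps through the volume product of a cap and a polar region comes from Arya, da Fonseca and Mount [1]. The new ingredients are an estimate for a whole chain of convex sets and its simultaneous use for sublevel sets and for sets of translations.

**Example 2.1** Let $f(x)=\max_i|x_i|$, and let $D$ be a cube with edges parallel to the axes. For every $t$, the solution set of (2.5) contains a facet of $D+t$. Thus translation need not produce an isolated maximizer, and Theorem 2.2 cannot be reduced to the smooth nondegenerate case.

**Example 2.2** Let $F\subset R^m$ be compact, and consider the multiplicative problem

$$\prod_{i=1}^n(\langle a^i,x\rangle+t_i)\longrightarrow\min,\quad x\in F,$$

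with positive factors. This is (2.5) with $f(y)=-\prod_i\max\{y_i,0\}$ and $D=\{(\langle a^i,x\rangle)_{i=1}^n\mid x\in F\}$. Suppose that $\operatorname{diam}D\le1$. If the constant terms are drawn from a ball of radius $\sigma\le 1$, then (2.6) bounds the expected number of linear problems over $F$, independently of $m$ and of the shape of $F$.

### 2.3 Preliminary Results for Chains of Convex Sets

**Lemma 2.1** Consider a chain of convex bodies $\Sigma=-\Sigma$ with volumes in $[\alpha,\beta]$, where $\alpha>0$. The union of the sets $\Sigma\times\Sigma^\circ$ lies in a set of volume at most $3\omega^2(1+\ln(\beta/\alpha))$.

**Proof.** Split the chain into at most $1+\ln(\beta/\alpha)$ groups, the $i$-th having volumes in $[e^i\alpha,e^{i+1}\alpha)$. Let $\Sigma_+$ and $\Sigma_-$ be the union and the intersection of a nonempty group. Since the bodies are nested, $\operatorname{vol}\Sigma_+\le e\operatorname{vol}\Sigma_-$. All products from this group lie in $\Sigma_+\times\Sigma_-^\circ$, whose volume is at most $e\omega^2$ by (2.1). ■

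Put $U=\{w\in R^n\mid\frac12\le\|w\|\le\frac32\}$. Let $W$ be a convex body, let $\mathcal A$ be a closed chain of nonempty compact convex subsets of $W$, and let $\mu,\rho>0$. Denote by $\Gamma=\Gamma(\mathcal A,W,\mu,\rho)$ the set of pairs $(x,w)\in W\times U$ such that, for some $A\in\mathcal A$,

$$x\in A,\qquad h_A(w)-\langle w,x\rangle\le\mu,\qquad h_W(w)-\langle w,x\rangle\le\rho\|w\|.$$

Thus $w$ is an approximate normal at $x$ to a member of the chain. The set $\Gamma$ is compact by the Blaschke selection theorem. Define

$$\Phi(\Gamma)=\operatorname{vol}\{(x,x',w)\mid(x,w)\in\Gamma,\ (x',w)\in\Gamma,\ |\langle w,x-x'\rangle|\le\mu\}.$$

**Lemma 2.2** If $W$ lies in a ball of radius $R$, then

$$\Phi(\Gamma)\le C^n\omega^3\mu^nR^{n-1}\Big(\rho+\mu\ln\Big(1+\frac{2R}\mu\Big)\Big).$$

If $\mathcal A=\{W\}$, the logarithmic term can be omitted.

**Proof.** For a compact convex set $A\subset W$ and $y\in A$, put

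$$\Sigma(A,y)=(A-y+\mu B)\cap(y-A+\mu B).$$

This is a symmetric convex body lying between $\mu B$ and $(2R+\mu)B$. Let $Z$ be the set in (2.3).

Take a triple $(x,x',w)$ counted by $\Phi(\Gamma)$, and put $y=(x+x')/2$, $\xi=(x-x')/2$. Then $dx\,dx'=2^n\,dy\,d\xi$. We have $y\in Z$, because $h_W(w)-\langle w,y\rangle\le\rho\|w\|$. Let $A$ be the larger of the two members of $\mathcal A$ associated with $x$ and $x'$. Then

$$x,x',y\in A,\qquad h_A(w)-\langle w,y\rangle\le\tfrac32\mu. \tag{2.8}$$

Since $\|w\|\le\frac32$, it follows that

$$(\xi,w)\in\Sigma(A,y)\times3\mu\,\Sigma(A,y)^\circ. \tag{2.9}$$

If $\mathcal A=\{W\}$, then (2.1) gives $\Phi(\Gamma)\le(6\mu)^n\omega^2\operatorname{vol}Z$, and (2.3) proves the second assertion.

In general, many members of the chain can occur at the same $y$. We control them by a telescoping sum along lines. Let $e_1,\dots,e_n$ be the coordinate vectors. Every $w\in U$ satisfies $\langle w,b\rangle\ge2\mu$ for one of the $2n$ vectors $b=\pm4\sqrt n\,\mu e_i$. Fix such a $b$. Let $J(y)$ be the volume of the set of pairs $(\xi,w)$ that arise from triples with midpoint $y$ and satisfy $\langle w,b\rangle\ge2\mu$. It suffices to estimate $\int J(y)\,dy$.

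Call $y$ an *exit point* if some $A\in\mathcal A$ satisfies

$$y\in A,\qquad y+b\notin A. \tag{2.10}$$

By (2.8), every $A$ contributing to $J(y)$ satisfies (2.10). So $J$ vanishes except at the exit points in $Z$.

For $y\in W$, let $A(y)$ be the intersection of $W$ with all members of $\mathcal A$ that contain $y$, and put $\psi(y)=\ln\operatorname{vol}\Sigma(A(y),y)$. For $y\notin W$, put $\psi(y)=\ln(\omega(2R+\mu)^n)$. Any two values of $\psi$ differ by at most $n\ln(1+2R/\mu)$. Set

$$\kappa=1+4\sqrt n,\qquad\Delta(y)=1+n\ln\kappa+\psi(y+b)-\psi(y).$$

Let $A\subset W$ be a compact convex set containing $y$. Suppose that either $y+b\notin W$ or $A\subset A(y+b)$. Then

$$\ln\operatorname{vol}\Sigma(A,y)\le\psi(y+b)+n\ln\kappa. \tag{2.11}$$

This is clear in the first case. In the second it follows from

$$A-y+\mu B\subset A(y+b)-(y+b)+\kappa\mu B\subset\kappa\big(A(y+b)-(y+b)+\mu B\big).$$

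Since $\mathcal A$ is a chain, (2.11) applies to every $A$ satisfying (2.10). Such an $A$ also contains $A(y)$, so $\ln\operatorname{vol}\Sigma(A,y)\ge\psi(y)$. By (2.9) and Lemma 2.1, every exit point satisfies

$$J(y)\le3\omega^2(3\mu)^n\Delta(y). \tag{2.12}$$

We claim that $\Delta(y')\ge1$ whenever $y$ is an exit point and $y'=y+ib\in W$ for an integer $i\ge0$. If $y'+b\notin W$, apply (2.11) at $y'$ to $A(y')$. Otherwise take $A$ as in (2.10). By convexity $y'+b\notin A$, so $A\subset A(y'+b)$. The convex set $A(y'+b)$ then contains $y$ and $y'+b$, and hence $y'$. Therefore $A(y')\subset A(y'+b)$, and (2.11) applies again. This proves the claim. In particular, (2.12) holds at every such $y'$, whether or not it is an exit point.

Both $W$ and $W\setminus Z$ are convex. So a progression $\{y_0+ib\mid i\in\mathbb Z\}$ meets $Z$ in at most two runs of consecutive terms. In each run, sum (2.12) from the first exit point to the last. The values of $\psi$ telescope, and we obtain

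$$\sum_iJ(y_0+ib)\le3\omega^2(3\mu)^n\Big[(1+n\ln\kappa)\,\#\{i\mid y_0+ib\in Z\}+2n\ln\Big(1+\frac{2R}\mu\Big)\Big].$$

Integrate over those $y_0$ with $0\le\langle y_0,b\rangle<\|b\|^2$ whose line in the direction $b$ meets $W$. They form a set of volume at most $\|b\|n\omega R^{n-1}$, since the unit ball of $R^{n-1}$ has volume at most $n\omega$. Hence

$$\int J(y)\,dy\le3\omega^2(3\mu)^n\Big[(1+n\ln\kappa)\operatorname{vol}Z+8n^{5/2}\omega\mu R^{n-1}\ln\Big(1+\frac{2R}\mu\Big)\Big].$$

It remains to use (2.3), multiply by $2^n$, and sum over the $2n$ vectors $b$. ■

### 2.4 Algorithm and its Convergence

**Algorithm CUT**

**Input:** A quasiconvex function $f$, a compact feasible set of diameter at most 1, a feasible point $z$, and $\varepsilon>0$.

**Output:** An $\varepsilon$-solution.

**Step 1.** Set $z^0:=z$, $X_0:=\{z\}$, $P_0:=z+[-1,1]^n$ and $k:=0$.

**Step 2.** If $P_k\subset L(z^k)+\varepsilon B$, output $z^k$ and stop.

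**Step 3.** Put $T_k:=L(z^k)$ for even $k$, and $T_k:=\operatorname{conv}X_k$ for odd $k$. Choose a vertex $v^k$ of $P_k$ farthest from $T_k$, and let $y^k$ be its projection on $T_k$. Put $d_k:=\|v^k-y^k\|$ and $u^k:=(v^k-y^k)/d_k$.

**Step 4.** Find a feasible point $x^k$ maximizing $\langle u^k,x\rangle$. Put

$$P_{k+1}:=\{x\in P_k\mid\langle u^k,x-x^k\rangle\le0\},\qquad X_{k+1}:=X_k\cup\{x^k\}.$$

Put $z^{k+1}:=x^k$ if $f(x^k)>f(z^k)$, and $z^{k+1}:=z^k$ otherwise. Increase $k$ by one and go to Step 2. ■

Consider a run on (2.5), and write $K=\operatorname{conv}D$, $K_t=K+t$. Since $K_t\subset P_k$, the output is an $\varepsilon$-solution. By quasiconvexity, $\operatorname{conv}X_k\subset T_k\subset L(z^k)$. Hence $\varepsilon<d_k\le\sqrt n$ whenever Step 3 is executed.

The distance to $T_k$ is a convex function, so $P_k\subset T_k+d_kB$. Also, $y^k$ maximizes $\langle u^k,\cdot\rangle$ over $T_k$. Therefore $v^k$ maximizes it over $P_k$, and $\langle u^k,v^k-x^k\rangle\ge0$. Define the *size* of iteration $k$ as

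$$s_k=\max\{d_k,\ \langle u^k,v^k-x^k\rangle\}.$$

For $j<k$, the point $x^j$ is feasible and lies in $T_k$, while $v^k\in P_{j+1}$. Consequently

$$\langle u^k,v^k-x^j\rangle\ge s_k,\qquad\langle u^j,v^k-x^j\rangle\le0\qquad(j<k). \tag{2.13}$$

The next lemma assigns disjoint regions of $R^n\times U$ to different iterations.

**Lemma 2.3** Let $\lambda>0$, and let $I$ be a finite set of iterations with $s_k>\lambda$. For each $k\in I$, let $A_k$ be a convex body such that

$$P_k+\lambda B\subset A_k,\qquad h_{A_k}(u^k)\le\langle u^k,x^k\rangle+5\lambda. \tag{2.14}$$

Then the pairs $(x,w)\in R^n\times U$ which satisfy, for some $k\in I$,

$$x\in A_k,\qquad h_{K_t}(w)-2\lambda\le\langle w,x\rangle\le h_{A_k}(w)\le h_{K_t}(w)+6\lambda \tag{2.15}$$

form a set of volume at least $|I|(c\lambda)^n\omega^2$.

**Proof.** Put

$$H_k=\{a\in A_k\mid\langle u^k,a-x^k\rangle\ge-\lambda\},\qquad V_k=u^k+\tfrac\lambda3(H_k-H_k)^\circ.$$

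Since $x^k+\lambda B\subset H_k$, we have $V_k\subset u^k+\frac16B\subset U$. By (2.1) and (2.2), $\operatorname{vol}(H_k\times V_k)\ge(c\lambda)^n\omega^2$. We show that (2.15) holds on $H_k\times V_k$ and that the sets $V_k$ are disjoint.

Let $w\in V_k$, $p\in\{x^k,v^k\}$, $a\in A_k$ and $r=\langle u^k,p-a\rangle$. Then

$$|\langle w,p-a\rangle-r|\le\tfrac13\max\{\lambda,r\}. \tag{2.16}$$

Indeed, if $r\le\lambda$, both $p$ and $a$ lie in $H_k$, and (2.16) follows from the definition of $V_k$. If $r>\lambda$, apply this case to $p+\frac\lambda r(a-p)$ in place of $a$.

Taking $p=x^k$ in (2.16), we obtain

$$\langle w,a-x^k\rangle\le\lambda/3\quad\text{if }a\in A_k\text{ and }\langle u^k,a-x^k\rangle\le0. \tag{2.17}$$

In particular, $\langle w,x^k\rangle\le h_{K_t}(w)\le\langle w,x^k\rangle+\lambda/3$. Similarly, (2.14) and (2.16) give $\langle w,a-x^k\rangle\le16\lambda/3$ for $a\in A_k$, and $\langle w,x-x^k\rangle\ge-4\lambda/3$ for $x\in H_k$. These inequalities imply (2.15).

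Finally, suppose that $w\in V_j\cap V_k$ with $j<k$. Since $v^k\in P_j\subset A_j$, relations (2.13) and (2.17) give $\langle w,v^k-x^j\rangle\le\lambda/3$. Since $x^j\in A_k$, relations (2.13) and (2.16) with $p=v^k$ give $\langle w,v^k-x^j\rangle\ge2\lambda/3$. This is a contradiction. ■

**Lemma 2.4** Let $0<\eta\le1$. Every polytope $P_k$ generated with $k\ge C^n\eta^{-(n-1)/2}$ satisfies $P_k\subset\operatorname{conv}X_k+\eta B$.

**Proof.** Consider the odd iterations with $\lambda<d_k\le2\lambda$. For these, $P_k\subset K_t+2\lambda B$, so (2.14) holds with $A_k=W:=K_t+3\lambda B$. The pairs satisfying (2.15) belong to $\Gamma=\Gamma(\{W\},W,8\lambda,16\lambda)$.

Any two points of a section $\Gamma_w=\{x\mid(x,w)\in\Gamma\}$ satisfy $|\langle w,x-x'\rangle|\le8\lambda$. Thus $\Phi(\Gamma)=\int_U(\operatorname{vol}\Gamma_w)^2dw$. The Cauchy–Schwarz inequality and Lemma 2.2 with $R=1+3\lambda$ give

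$$\operatorname{vol}\Gamma\le(\operatorname{vol}U\cdot\Phi(\Gamma))^{1/2}\le C^n\omega^2\lambda^{(n+1)/2}(1+3\lambda)^{(n-1)/2}.$$

By Lemma 2.3, there are at most $C^n(3+1/\lambda)^{(n-1)/2}$ such iterations. Summing over $\lambda=2^i\eta<\sqrt n$, $i\ge0$, we find that at most $C^n\eta^{-(n-1)/2}$ odd iterations have $d_k>\eta$.

The quantity $\max_{x\in P_k}\operatorname{dist}(x,\operatorname{conv}X_k)$ is nonincreasing in $k$ and equals $d_k$ for odd $k$. The assertion follows. ■

**Proof of Theorem 2.2.** *Part a).* Apply Lemma 2.4 with $\eta=\varepsilon$, and recall that $\operatorname{conv}X_k\subset L(z^k)$.

*Part b).* After translating $D$, we may assume that $\Omega=\sigma B$. By part a), we may also assume that $\varepsilon<\sigma$. Lemma 2.4 provides an integer $k_0\le C^n\sigma^{-(n-1)/2}$, independent of the run, such that

$$P_k\subset\operatorname{conv}X_k+\sigma B\subset K_t+\sigma B\qquad(k\ge k_0).$$

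Every iteration $k\ge k_0$ therefore has $\varepsilon<s_k\le\sigma$. Fix

$$\lambda=2^{-i}\sigma,\qquad1\le i\le\lceil\log_2(\sigma/\varepsilon)\rceil,$$

and put $\mu=8\lambda$. Let $N_i(t)$ be the largest number, over all runs on $D+t$, of even iterations $k\ge k_0$ with $\lambda<s_k\le2\lambda$.

We introduce two chains, neither of which depends on $t$ or on the run. Let $\mathcal A$ be the closure of the chain of nonempty sets

$$\big(L(z)\cap(K+3\sigma B)\big)+3\lambda B,\qquad z\in R^n.$$

Its members lie in $W:=K+5\sigma B$. Let $\mathcal M$ be the closure of the chain of nonempty sets

$$M_A=\{t'\in\sigma B\mid K+t'\subset A\},\qquad A\in\mathcal A.$$

These sets are compact and convex. Put

$$\Gamma_1=\Gamma(\mathcal A,W,\mu,8\sigma),\qquad\Gamma_2=\Gamma(\mathcal M,\sigma B,\mu,2\sigma).$$

Lemma 2.2, with $R=6$ and $R=\sigma$ respectively, gives

$$\Phi(\Gamma_1)\le C^n\omega^3\lambda^n\Big(\sigma+\lambda\ln\frac2\lambda\Big),\qquad\Phi(\Gamma_2)\le C^n\omega^3\lambda^n\sigma^n. \tag{2.18}$$

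Let $t\in\sigma B$, and let $k$ be an iteration counted by $N_i(t)$. Put

$$A_k=\big(L(z^k)\cap(K+3\sigma B)\big)+3\lambda B\in\mathcal A.$$

Every point of $P_k\subset K+2\sigma B$ is within $d_k\le2\lambda\le\sigma$ of its projection on $L(z^k)$. That projection therefore lies in $K+3\sigma B$, and so $P_k+\lambda B\subset A_k$. Moreover,

$$h_{A_k}(u^k)\le\langle u^k,y^k\rangle+3\lambda\le\langle u^k,v^k\rangle+3\lambda\le\langle u^k,x^k\rangle+5\lambda.$$

Thus (2.14) holds.

Let $(x,w)\in R^n\times U$ satisfy (2.15). Then $h_{A_k}(w)-\langle w,x\rangle\le\mu$ and

$$h_W(w)-\langle w,x\rangle\le6\sigma\|w\|+2\lambda\le8\sigma\|w\|.$$

Hence $(x,w)\in\Gamma_1$. Further, $t\in M_{A_k}$, and every $t'\in M_{A_k}$ satisfies

$$h_K(w)+\langle w,t'\rangle\le h_{A_k}(w)\le h_K(w)+\langle w,t\rangle+6\lambda.$$

Since also $h_{\sigma B}(w)-\langle w,t\rangle\le2\sigma\|w\|$, we get $(t,w)\in\Gamma_2$. Together with (2.15), this shows that $(x,t,w)$ belongs to the compact set

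$$G=\{(x,t,w)\mid(x,w)\in\Gamma_1,\ (t,w)\in\Gamma_2,\ |\langle w,x-t\rangle-h_K(w)|\le\mu\}.$$

Let $G_t$ be the section of $G$ at $t$. Lemma 2.3 yields the Borel majorant

$$N_i(t)\le\frac{\operatorname{vol}G_t}{(c\lambda)^n\omega^2}. \tag{2.19}$$

To estimate $\operatorname{vol}G$, fix $w$ and define, for integers $j$,

$$\alpha_j=\operatorname{vol}\{x\mid(x,w)\in\Gamma_1,\ j\mu\le\langle w,x\rangle-h_K(w)<(j+1)\mu\},$$

$$\beta_j=\operatorname{vol}\{t\mid(t,w)\in\Gamma_2,\ j\mu\le\langle w,t\rangle<(j+1)\mu\}.$$

The section of $G$ at $w$ has volume at most

$$\sum_{|j-l|\le1}\alpha_j\beta_l\le3\Big(\sum_j\alpha_j^2\Big)^{1/2}\Big(\sum_j\beta_j^2\Big)^{1/2}.$$

By the definition of $\Phi$, we have $\int_U\sum_j\alpha_j^2\,dw\le\Phi(\Gamma_1)$ and $\int_U\sum_j\beta_j^2\,dw\le\Phi(\Gamma_2)$. The Cauchy–Schwarz inequality gives

$$\operatorname{vol}G\le3\big(\Phi(\Gamma_1)\Phi(\Gamma_2)\big)^{1/2}.$$

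Combining this with (2.18) and (2.19), and using $\lambda>\varepsilon/2$, we obtain

$$\frac1{\omega\sigma^n}\int_{\sigma B}N_i(t)\,dt\le C^n\sigma^{-(n-1)/2}\Big(1+2^{-i}\ln\frac4\varepsilon\Big)^{1/2}.$$

The sum of the last factors over $i$ is at most $C\ln(2/\varepsilon)$. Since $Q(t,\varepsilon)\le k_0+1+2\sum_iN_i(t)$, inequality (2.6) follows.

*Part c).* Put $\varepsilon_j=\exp(-2^j)$. By part b), the series $\sum_{j\ge1}Q(t,\varepsilon_j)/(2^jj^2)$ has an integrable majorant on every unit ball. Hence $Q(t,\varepsilon_j)=o(2^jj^2)$ for almost every $t$. The accuracy enters only the stopping rule, so $Q(t,\varepsilon)\le Q(t,\varepsilon_{j+1})$ for $\varepsilon_{j+1}\le\varepsilon<\varepsilon_j$. This proves the assertion. ■

## 3 LOWER BOUNDS

Parts a) and b) of Theorem 2.2 are sharp already for a strongly convex quadratic function and a ball.

**Theorem 3.1** Let $f(x)=\|x\|^2$ and $D=\frac14B$. Consider any deterministic or randomized method that receives a feasible point and reaches the feasible set only through linear problems. Suppose that it returns an $\varepsilon$-solution with probability at least $2/3$ for every compact feasible set of diameter at most 1, however ties are resolved. Let $m(t)$ be the expected number of linear problems that it solves on $D+t$ when started at $t$.

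a) If $\varepsilon\le10^{-4}$, then $m(0)\ge c^n\varepsilon^{-(n-1)/2}$.

b) If $\sigma\le10^{-4}$, $\varepsilon\le\sigma^2$ and $\sigma/2\le\|t\|\le\sigma$, then $m(t)\ge c^n\sigma^{-(n-1)/2}\ln(2/\varepsilon)$.

The vectors $t$ in part b) fill at least three quarters of $\sigma B$, so a bound of the same form holds for the mean.

**Proof.** Write $t=\tau a$ with $\tau\ge0$ and $\|a\|=1$, and put $R=\frac14+\tau+2\varepsilon$. For a unit vector $q$, the set $D_q=(D+t)\cup\{Rq\}$ has diameter at most 1, and $Rq$ is its only $\varepsilon$-solution.

Say that a unit vector $u$ *detects* $q$ if $\langle u,Rq\rangle>\frac14+\langle u,t\rangle$. If $u$ does not detect $q$, the linear problem with objective $u$ can be answered by $t+u/4$ on both $D+t$ and $D_q$. Detection is equivalent to $R\|q-u\|^2<4\varepsilon+\tau\|u-a\|^2$, and therefore implies

$$\|q-u\|<4\sqrt\varepsilon+2\sqrt\tau\,\|u-a\|. \tag{3.1}$$

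Suppose that we have $N\ge3$ unit vectors, no two of which are detected by the same $u$. Fix the random choices of the method. If it solves $k$ linear problems on $D+t$, its run on $D_q$ is the same for all but at most $k$ of these vectors. Among the remaining ones, its output is correct for at most one. Taking expectations gives $m(t)+1\ge2N/3$, so $m(t)\ge N/3$.

We construct such families as maximal separated sets. A cap of the unit sphere with Euclidean radius $r\le1$ has area between $(cr)^{n-1}$ and $(Cr)^{n-1}$ times the volume of the unit ball of $R^{n-1}$.

*Part a).* By (3.1) with $\tau=0$, it suffices to choose unit vectors at mutual distances greater than $8\sqrt\varepsilon$. A maximal such family has at least $\max\{3,c^n\varepsilon^{-(n-1)/2}\}$ members.

*Part b).* Put $\delta(q)=\|q-a\|$. If $u$ detects $q$ and $\delta(q)\ge\sqrt{\varepsilon/\tau}$, then (3.1) and the triangle inequality give $\|q-u\|\le12\sqrt\tau\,\delta(q)$. Hence two such vectors detected by the same $u$ satisfy

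$$\|q-q'\|\le24\sqrt\tau\max\{\delta(q),\delta(q')\}. \tag{3.2}$$

Consider the zones $4^{-i}\le\delta(q)\le2\cdot4^{-i}$ for $1\le i\le l:=\lfloor\log_{16}(\tau/\varepsilon)\rfloor$. On all of them $\delta(q)\ge\sqrt{\varepsilon/\tau}$. Since $\tau/\varepsilon\ge1/(2\sqrt\varepsilon)\ge5000$, we have $l\ge\max\{3,c\ln(2/\varepsilon)\}$.

Vectors from different zones are at distance at least $\frac12\max\{\delta(q),\delta(q')\}$, so they violate (3.2). In the $i$-th zone, choose a maximal family with mutual distances greater than $48\sqrt\tau\,4^{-i}$. Any two of its members also violate (3.2). The zone contains a cap of radius $4^{-i}/2$, so the family has at least $c^n\tau^{-(n-1)/2}$ members. The union of the $l$ families gives the required bound. ■

## Conclusion

For compact feasible sets, the continuum of linear problems in the condition of Enkhbat and Ibaraki can be replaced by a finite, adaptively chosen list that certifies accuracy $\varepsilon$. Averaged over translations of the feasible set, its length is logarithmic in $1/\varepsilon$, uniformly over all quasiconvex objectives. The dependence on both $\varepsilon$ and the translation radius $\sigma$ is optimal for $\sigma\le10^{-4}$ and $\varepsilon\le\sigma^2$.

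The bounds are exponential in $n$, which Theorem 3.1 shows to be unavoidable for sufficiently small $\sigma$. They assume that the linear problems and projections are solved exactly. We do not know whether the factor $(\ln\ln\frac1\varepsilon)^2$ in Theorem 2.2 c) can be dispensed with.
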